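# How much can the maximum likelihood estimator of the existence of the signal be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An observed count $X$ is the sum of a Poisson background with known mean $b$ and an independent Poisson signal with unknown mean $\theta\ge 0$. Zhang showed that the maximum likelihood estimator (MLE) of the conditional probability that $X$ contains no signal event is inadmissible under squared error loss when $b\ge1$. Let $\gamma(b)$ be the largest reduction in risk, at any $\theta$, available to an estimator whose risk nowhere exceeds that of the MLE. It is shown that $\gamma(b)=\exp\{-(8e+o(1))/b\}$ as $b\to0$, and that $\gamma(b)$ has exact order $b^{-1/4}$ as $b\to\infty$. In the second case $b^{1/4}\gamma(b)$ converges whenever the fractional part of $b$ does. The limit is given by a variational formula, and it is different for integers and half-integers. In both cases a lower bound for the risk is matched by the construction of a dominating estimator.

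## 1. Introduction

In a counting experiment with background, one observes $X=B+S$ but not its two parts. We take $B$ and $S$ to be independent Poisson variables, with a known mean $b>0$ for the background $B$ and an unknown mean $\theta\ge0$ for the signal $S$. The model is standard in searches for rare events in particle physics [4, 8]. Motivated by experiments on neutrino oscillations, Zhang [13] considered the estimation of

$$p=p_\theta(n)=P_\theta[S=0\mid X=n]=\frac{b^n}{(b+\theta)^n}$$

under squared error loss. The MLE is $p_{\hat\theta}(n)=b^n/(b\vee n)^n$. Zhang proved that it is inadmissible if $b\ge1$, and that $\hat p(n)=P(B=n\mid B\le n)$ is admissible.

The proof of inadmissibility in [13] is by contradiction and supplies no better estimator. The risk curves of $\hat p$ and $p_{\hat\theta}$ computed there cross. This leaves the question of how much is to be gained by dominating the MLE. For an estimator $\tilde p$, let

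$$R(\tilde p,\theta)=E_\theta[\tilde p(X)-p_\theta(X)]^2,\qquad \Delta(\tilde p,\theta)=R(p_{\hat\theta},\theta)-R(\tilde p,\theta).$$

Call $\tilde p$ an *improvement* if $\Delta(\tilde p,\theta)\ge0$ for all $\theta\ge0$, and put

$$\gamma(b)=\sup\{\Delta(\tilde p,\theta):\ \tilde p\text{ is an improvement},\ \theta\ge0\}.$$

Thus $R(\tilde p,\theta)\ge R(p_{\hat\theta},\theta)-\gamma(b)$ for every improvement and every $\theta$, and no smaller constant has this property.

We find that $\gamma(b)$ vanishes at both ends of the range of $b$, at very different speeds. For a small background,

$$\gamma(b)=\exp\Big\{-\frac{8e+o(1)}{b}\Big\}\qquad\text{as }b\to0.\tag{1}$$

The reason is that $n^n$, $n\ge 0$, are the moments of a distribution on $(0,\infty)$. If this distribution were concentrated on $[b,\infty)$, the MLE would be generalized Bayes. It is not, but its first $2e/[b\log(1/b)]$ moments, approximately, can be matched on $[b,\infty)$.

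For a large background whose fractional part tends to $s$,

$$\gamma(b)\sim\Big(\frac2\pi\Big)^{1/4}\sqrt{c(s)}\;b^{-1/4},\tag{2}$$

where $c(s)$ is the positive, finite value of a convex minimization problem. Here the gain comes from smoothing the sharp fall of the MLE just above $n=b$.

Section 2 bounds the gain of an improvement in terms of an arbitrary prior. Section 3 proves (1). The estimator constructed there is explicit and dominates the MLE for every $b<1$. Section 4 proves (2), shows that $c(0)\ne c(1/2)$, and deduces that no minimax estimator dominates the MLE when $b$ is large. Related work is discussed in Section 5.

## 2. A bound for the gain

Let $f_x$ and $F_x$ denote the Poisson mass function and distribution function with mean $x$. We write $d(n)=p_{\hat\theta}(n)$ and use the convention $0^0=1$. Truncating an estimator to $[0,1]$ does not increase its risk, so only bounded estimators need be considered.

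Put $t=1+\theta/b$. Then $f_{b+\theta}(n)=e^{-\theta}t^nf_b(n)$ and $p_\theta(n)=t^{-n}$. Expanding the squares gives

$$e^\theta\Delta(\tilde p,\theta)=\sum_{n=0}^\infty f_b(n)\Big\{t^n[d(n)^2-\tilde p(n)^2]-2[d(n)-\tilde p(n)]\Big\}.\tag{3}$$

The following is the easy half of Stein's condition for admissibility [11], in quantitative form, for the prior $e^\theta G(d\theta)$.

**Lemma 1.** *Let $G$ be a nonzero finite measure with bounded support in $[0,\infty)$, and let $M_n=\int(1+\theta/b)^nG(d\theta)$. For every improvement $\tilde p$ and every $\theta_0\ge0$,*

$$G\{\theta_0\}\,e^{\theta_0}\Delta(\tilde p,\theta_0)\le\sum_{n=0}^\infty f_b(n)\frac{[M_nd(n)-M_0]^2}{M_n}.\tag{4}$$

*Proof.* Since (3) is nonnegative, its integral with respect to $G$ is at least the left side of (4). The series converges uniformly on the support of $G$, and its integral is

$$\sum_{n=0}^\infty f_b(n)M_n\Big\{\Big[d(n)-\frac{M_0}{M_n}\Big]^2-\Big[\tilde p(n)-\frac{M_0}{M_n}\Big]^2\Big\}.$$

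Drop the second square. $\square$

## 3. Small background

In this section $b<1$, so that $d(n)=b^n/n^n$ for all $n\ge0$. We use the variable $x=b+\theta$.

*The distribution with moments $n^n$.* For $0<u<\pi$, let

$$a(u)=\frac{\sin u}{u}\,e^{u\cot u}.$$

The Nuttall–Bouwkamp integral ([1]; see also [5], Corollary 3.4) states that

$$\frac1\pi\int_0^\pi a(u)^n\,du=\frac{n^n}{n!},\qquad n=0,1,2,\dots$$

Let $U$ be uniform on $(0,\pi)$, let $W$ be an independent standard exponential variable, and let $\mu$ be the distribution of $a(U)W$. Then $\int x^n\mu(dx)=n^n$, as noted for example in [3]. Write $g$ for the density of $\mu$, and put $V(x)=xg(x)e^{x/e}$.

**Lemma 2.** *We have $0<a(u)<e$. The function $V$ is positive and continuous on $(0,\infty)$, and $V(x)\sim\sqrt{x/(2\pi e)}$ as $x\to\infty$. As $x\to0$,*

$$V(x)\sim\frac1{\log^2(1/x)},\qquad \mu(0,x]\sim\frac1{\log(1/x)}.$$

*Proof.* Let $\tau=-\log a$. Then $\tau(0+)=-1$ and

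$$\tau'(u)=\frac{(1-u\cot u)^2+u^2}{u}>0.$$

So $a<e$, and $\tau(u)=-1+u^2/2+O(u^4)$ near $0$. The density

$$g(x)=\frac1\pi\int_0^\pi\exp\{\tau(u)-xe^{\tau(u)}\}\,du$$

is positive and continuous. Laplace's method at $u=0$ gives the assertion for $x\to\infty$.

As $u\to\pi$, we have $\tau(u)\sim\pi/(\pi-u)$ and $\tau'(u)\sim\tau(u)^2/\pi$. Hence the density $h$ of $\tau(U)$ satisfies $h(y)\sim y^{-2}$ as $y\to\infty$. With $x=e^{-y}$, the density of $\tau(U)-\log W$ at $y$ is

$$xg(x)=\int_{-\infty}^\infty h(y-v)\exp(-v-e^{-v})\,dv.$$

The range $v>y/2$ contributes at most $e^{-y/2}$. On $v\le y/2$, the function $y^2h(y-v)$ is uniformly bounded for large $y$, and it tends to $1$ for each fixed $v$. By dominated convergence, $xg(x)\sim y^{-2}$. Integrating this relation gives $\mu(0,x]\sim1/y$. $\square$

For a real polynomial $H$, let

$$I_0(H)=\int H(x)^2\mu(dx),\qquad I_1(H)=\int xH(x)^2\mu(dx).$$

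The minimum of $I_1/I_0$ over nonzero polynomials of degree less than $k$ is the smallest node of the $k$-point Gauss quadrature for $\mu$. The next lemma shows that it is asymptotic to $e/(k\log k)$.

We use the Laguerre polynomials $L_j$, which are orthonormal for $e^{-y}dy$ on $(0,\infty)$. They satisfy $L_j(0)=1$ and $|L_j(y)|\le e^{y/2}$ for $y\ge0$. For this bound and the identities used below, see [12], (7.21.3) and Section 5.1. Define

$$H_k(x)=\frac1k\sum_{j=0}^{k-1}L_j(x/e).$$

**Lemma 3.** *Let $\ell=\log k$. As $k\to\infty$, the following hold uniformly over real polynomials $H$ of degree less than $k$ and over $x\ge0$:*

$$I_1(H)\le4ek\,I_0(H),\tag{5}$$

$$H(x)^2\le(1+o(1))\frac{k\ell^2}{e}\,e^{x/e}I_1(H),\tag{6}$$

$$I_0(H)\le(1+o(1))\frac{k\ell}{e}\,I_1(H).\tag{7}$$

*Moreover,*

$$I_0(H_k)\ge\frac{1-o(1)}{\ell},\qquad I_1(H_k)\le(1+o(1))\frac{e}{k\ell^2}.\tag{8}$$

*Proof.* We have $yL_j=-(j+1)L_{j+1}+(2j+1)L_j-jL_{j-1}$. So the symmetric matrix $(\int yL_iL_je^{-y}dy)_{i,j<k}$ has absolute row sums at most $4k$. Hence, for each $a>0$,

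$$E[WH(aW)^2]\le4k\,E[H(aW)^2].$$

Multiply by $a=a(u)<e$ and average over $u$ to obtain (5).

Let $N(H)=\int_0^\infty H(x)^2e^{-x/e}dx$. Expanding $H$ in the $L_j(x/e)$ and using the Cauchy–Schwarz inequality,

$$H(x)^2\le\frac ke\,e^{x/e}N(H).\tag{9}$$

The interval $(0,1/(k\ell))$ therefore contributes at most $N(H)/(e\ell)$ to $N(H)$. To the right of this interval, $V\ge(1-o(1))\ell^{-2}$ by Lemma 2. So

$$I_1(H)=\int_0^\infty H(x)^2V(x)e^{-x/e}dx\ge(1-o(1))\ell^{-2}N(H),$$

and (6) follows from (9).

For (7), split $I_0$ at $x_1=1/(k\sqrt\ell)$. By (6) and Lemma 2,

$$I_0(H)\le\mu(0,x_1]\max_{[0,x_1]}H^2+\frac{I_1(H)}{x_1}\le\Big[(1+o(1))\frac{k\ell}e+k\sqrt\ell\Big]I_1(H).$$

Next, $H_k(0)=1$, and $L_j'=-\sum_{i<j}L_i$ gives $|H_k'|\le k$ on $[0,1]$. Thus $H_k\ge1-1/\ell$ on $[0,1/(k\ell)]$. With Lemma 2, this proves the first part of (8).

For the second part, note that $N(H_k)=e/k$. In terms of generalized Laguerre polynomials,

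$$kH_k(ey)=L^{(1)}_{k-1}(y)=\sum_{j=0}^{k-1}c_{k-1-j}L_j^{(1/2)}(y),\qquad c_i=4^{-i}\binom{2i}{i}\le\frac1{\sqrt{i+1}}.$$

The $L_j^{(1/2)}$ are orthogonal for $y^{1/2}e^{-y}dy$, with squared norms $\Gamma(j+3/2)/j!\le\sqrt{j+1}$. It follows that

$$\int_0^\infty x^{1/2}H_k(x)^2e^{-x/e}dx=O(k^{-3/2}\ell).$$

Let $x_2=\ell^8/k$. By Lemma 2, $V\le(1+o(1))\ell^{-2}$ on $(0,x_2]$. For large $k$, also $V(x)\le C(x/x_2)^{1/2}$ for $x\ge x_2$, with an absolute constant $C$. Therefore

$$I_1(H_k)\le(1+o(1))\frac e{k\ell^2}+O\Big(\frac1{k\ell^3}\Big).\qquad\square$$

*The lower bound for the risk.* We look for a distribution on $[b,\infty)$ which shares many moments with $\mu$ and has an atom at a prescribed point.

**Theorem 1.** *As $b\to0$, $\ \gamma(b)\le\exp\{-(8e-o(1))/b\}$.*

*Proof.* Fix $0<\eta<1$ and let

$$k=\Big\lfloor\frac{(1-\eta)e}{b\log(1/b)}\Big\rfloor .$$

Then $\ell=\log k\sim\log(1/b)$ and $bk\ell/e\to1-\eta$. Below, $H$ has degree less than $k$, and $b$ is smaller than a threshold depending only on $\eta$. By (7),

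$$I_1(H)-bI_0(H)\ge\frac\eta2I_1(H).\tag{10}$$

Take any $\theta_0\ge0$, and put $x_0=b+\theta_0$ and $w=k^{-3}e^{-x_0}$. By (6), there is an absolute constant $C$ such that

$$w(1+x_0)H(x_0)^2\le Ck^{-2}\ell^2I_1(H).$$

The right side is at most $\eta I_1(H)/2$. By (5), it is also at most $I_0(H)/2$. Define a linear functional on polynomials by

$$\mathcal L[P]=\int P\,d\mu-wP(x_0).$$

These two bounds, together with (5) and (10), give

$$\mathcal L[H^2]\ge\tfrac12I_0(H),\qquad b\,\mathcal L[H^2]\le\mathcal L[xH^2]\le8ek\,\mathcal L[H^2].\tag{11}$$

We now form the Gauss quadrature of $\mathcal L$. By (11), $\langle H,H^*\rangle=\mathcal L[HH^*]$ is an inner product on the polynomials of degree less than $k$. The symmetric operator $A$ defined by $\langle AH,H^*\rangle=\mathcal L[xHH^*]$ has its spectrum in $[b,8ek]$, and $A^i1=x^i$ for $i<k$. Hence $\langle A^n1,1\rangle=\mathcal L[x^n]$ for $n\le2k-1$.

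Let $\nu$ be the spectral measure of $A$ for the vector $1$, plus a mass $w$ at $x_0$. Then $\nu$ is a probability measure with finite support in $[b,\infty)$, and its moments satisfy

$$\nu_n=n^n,\qquad 0\le n\le2k-1.$$

For $n\ge2k$, Jensen's inequality gives $\nu_n\ge\nu_{2k-1}^{\,n/(2k-1)}\ge k^n$. Since $e^{-x_0}x_0^n\le n!$, we also have $\nu_n\le(8ek)^n+n!\le(12n)^n$.

Apply Lemma 1 with $G$ the distribution of $x-b$ under $\nu$, so that $M_n=\nu_n/b^n$. The terms with $n<2k$ vanish. For every improvement $\tilde p$, we obtain

$$\begin{aligned}\Delta(\tilde p,\theta_0)&\le k^3\sum_{n\ge2k}\frac{b^{2n}}{n!}\Big(\frac{\nu_n}{n^{2n}}+\frac1{\nu_n}\Big)\\&\le k^3\sum_{n\ge2k}\frac{(7b^2/k)^n}{n!}\le ek^3\frac{(7b^2/k)^{2k}}{(2k)!}.\end{aligned}$$

The last bound does not depend on $\theta_0$. Its logarithm is

$$-4k\log(1/b)-4k\log k+O(k)=-\frac{8e(1-\eta)+o(1)}b .$$

Let $\eta\to0$. $\square$

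*A dominating estimator.* Given $0<b<1$, choose $k$ so that

$$\kappa=bI_0(H_k)-I_1(H_k)>0.$$

By (8), every sufficiently large $k$ will do. Write

$$P(x)=(x-b)H_k(x)^2=\sum_{n=0}^{2k-1}P_nx^n.$$

Then $P\ge0$ on $[b,\infty)$, while $\sum_n n^nP_n=-\kappa$. Put

$$Z=\sum_{n=0}^{2k-1}n^n|P_n|,\qquad T=\Big(\frac{2k}b\Big)^{4k},\qquad\epsilon=\frac{\kappa}{2TZ^2},$$

and define

$$\tilde p_k(n)=\begin{cases}\sqrt{d(n)^2-\epsilon\,n!\,P_n},&\text{if }1\le n\le2k-1,\\ d(n),&\text{otherwise.}\end{cases}\tag{12}$$

**Theorem 2.** *If $0<b<1$ and $\kappa>0$, then (12) is well defined and*

$$\Delta(\tilde p_k,\theta)\ge e^{-(b+\theta)}\frac{\kappa^2}{4TZ^2}>0\qquad\text{for all }\theta\ge0.$$

*If $\eta>0$ is fixed and $k=\lceil(1+\eta)e/(b\log(1/b))\rceil$, then $\kappa>0$ for all small $b$, and*

$$\frac{\kappa^2}{4TZ^2}\ge\exp\Big\{-\frac{8e(1+\eta)+o(1)}b\Big\}\qquad\text{as }b\to0.$$

*Proof.* For $1\le n\le2k-1$ we have $n!\,n^n/b^{2n}\le T$. Since $\kappa\le Z$,

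$$\frac{\epsilon\,n!\,|P_n|}{d(n)^2}\le\epsilon TZ\le\frac12,$$

so the square root is real. Because $b^n=n^nd(n)$,

$$2b^n[d(n)-\tilde p_k(n)]=n^n[d(n)^2-\tilde p_k(n)^2]+n^n[d(n)-\tilde p_k(n)]^2.$$

Substituting this in (3), with $x=b+\theta$, gives

$$e^x\Delta(\tilde p_k,\theta)=\epsilon\sum_{n=1}^{2k-1}P_n(x^n-n^n)-Q=\epsilon[P(x)+\kappa]-Q,$$

where $Q=\sum_n n^n[d(n)-\tilde p_k(n)]^2/n!$. From $|d-\tilde p_k|\le|d^2-\tilde p_k^2|/d$ we get

$$Q\le\epsilon^2\sum_{n=1}^{2k-1}(n^nP_n)^2\,\frac{n!\,n^n}{b^{2n}}\le\epsilon^2TZ^2=\frac{\epsilon\kappa}2 .$$

As $P(x)\ge0$, the first assertion follows.

For the stated choice of $k$, we have $b\sim(1+\eta)e/(k\ell)$. So (8) gives $\kappa\ge(\eta e-o(1))/(k\ell^2)$.

Since $L_j(y)=\sum_i\binom ji(-y)^i/i!$, the coefficient of $x^i$ in $H_k$ is at most $2^ke^{-i}/i!$ in absolute value. The coefficient of $x^n$ in $H_k^2$ is then at most $4^k(2/e)^n/n!$ in absolute value. Using $n^n\le e^nn!$, we find $n^n|P_n|\le4^k2^n(1+2n)$, and hence $Z\le e^{O(k)}$.

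Finally, $k=o(1/b)$ and

$$\log T=4k\log(2k/b)=\frac{8e(1+\eta)+o(1)}b.\qquad\square$$

**Corollary 1.** $\displaystyle\lim_{b\to0}b\log\gamma(b)=-8e$.

*Proof.* Take $\theta=0$ in Theorem 2, let $\eta\to0$, and combine with Theorem 1. $\square$

## 4. Large background

Let $m=\lfloor b\rfloor$. In this section $b\to\infty$ along a sequence for which $b-m\to s\in[0,1]$. Put $\phi=f_b(m)$. Then

$$\phi=\max_nf_b(n)\sim(2\pi b)^{-1/2},$$

and $f_b(m+j)/\phi\to1$ for each fixed integer $j$. The MLE satisfies $d(m+j)=1$ for $j\le0$ and $d(m+j)\le e^{1-j}$ for $j\ge1$. For each fixed $j$,

$$d(m+j)\to d_j:=\min(1,e^{s-j}).$$

*The limiting problem.* For a finite measure $\lambda$ on $[1,e^2]$, let $\lambda_j=\int t^j\lambda(dt)$ for all integers $j$. Define

$$\Phi(\lambda)=\sum_{j=-\infty}^\infty\frac{[(1+\lambda_j)d_j-1]^2}{1+\lambda_j},\qquad c(s)=\inf_\lambda\Phi(\lambda).\tag{13}$$

There is a dual description of $c(s)$. Call a sequence $z=(z_j)$ in $[0,1]$ a *modification* if $z_j=d_j$ for all but finitely many $j$, and let

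$$\Psi(z)=\sum_j[(1-d_j)^2-(1-z_j)^2],\qquad q_z(t)=\sum_j(d_j^2-z_j^2)t^j.$$

Here $\Psi(z)$ is the limiting gain at $\theta=0$, in units of $\phi$, from modifying the MLE near $n=m$. Positivity of $q_z$ will prevent a loss at other values of $\theta$.

**Lemma 4.** *For $0\le s\le1$, we have $0<c(s)<\infty$, and the following hold.*

(i) *If $z$ is a modification with $q_z\ge0$ on $[1,e^2]$, then $\Psi(z)\le c(s)$.*

(ii) *If $\beta<c(s)$, there are positive integers $J,K$ and a modification $z$, with $z_j=d_j$ outside $-J\le j\le K$, such that*

$$\Psi(z)>\beta\qquad\text{and}\qquad\inf_{t\ge1}t^{-K}q_z(t)>0.$$

*Proof.* If $\lambda$ is a mass $e^{-s}$ at $t=e$, the $j$-th term in (13) is $e^{-2|j-s|}/(1+e^{j-s})$. So $c(s)<\infty$. For any $\lambda$,

$$\max_{0\le z_j\le1}\Big\{(1-d_j)^2-(1-z_j)^2+\lambda_j(d_j^2-z_j^2)\Big\}=\frac{[(1+\lambda_j)d_j-1]^2}{1+\lambda_j},\tag{14}$$

the maximum being attained at $z_j=1/(1+\lambda_j)$. Hence $\Psi(z)+\int q_z\,d\lambda\le\Phi(\lambda)$, which proves (i).

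Let $\Phi_J$ be the sum in (13) restricted to $|j|\le J$. It is weakly continuous, and its term $j=0$ is $\lambda_0^2/(1+\lambda_0)$, which controls the total mass. So $\Phi_J$ attains a minimum $c_J\le c(s)$, and the minimizers have total mass bounded uniformly in $J$. The sequence $c_J$ is nondecreasing. If $\lambda$ is a weak limit point of the minimizers, then $\Phi_I(\lambda)\le\lim_J c_J$ for every $I$. It follows that $c_J\to c(s)=\Phi(\lambda)$.

If $c(s)$ were zero, the term $j=0$ would force $\lambda=0$. But $\Phi(0)=\infty$. So $c(s)>0$.

For (ii), choose $J\ge1$ with $c_J>\beta$, and allow $z_j\neq d_j$ only for $|j|\le J$. As functions of the variables $z_j^2$, $\Psi$ is concave and $q_z\in C[1,e^2]$ is affine. When these variables all vanish, $q_z$ is strictly positive. For a concave program with such a strictly feasible point, the Lagrange duality theorem ([7], Section 8.6) equates the primal and dual values. By (14),

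$$\sup\{\Psi(z):q_z\ge0\text{ on }[1,e^2]\}=\min_\lambda\max_z\Big\{\Psi(z)+\int q_z\,d\lambda\Big\}=c_J.$$

Take a feasible $z$ with $\Psi(z)>\beta$, and multiply the $z_j$, $|j|\le J$, by a factor slightly less than one. Then still $\Psi(z)>\beta$, and now $q_z>0$ on $[1,t_1]$ for some $t_1>e^2$.

Finally, set $z_K=0$ for one large $K>J$. This lowers $\Psi$ by at most $2d_K$ and adds $e^{2s}(t/e^2)^K$ to $q_z$. The previous $q_z$ is $O(t^J)$, so for large $K$ the added term exceeds twice its absolute value throughout $[t_1,\infty)$. The new $z$ has both required properties. $\square$

*The largest gain.* The limiting problem provides a saving of about $c(s)\phi$ at $\theta=0$. It can be spent by lowering the estimate from $1$ to $1-\alpha$ for counts below $b$. This costs about $\alpha^2/2$ at $\theta=0$ and gains about $\alpha$ when $1\ll\theta\ll\sqrt b$. The next theorem shows that this procedure works and is asymptotically the best possible.

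**Theorem 3.** *If $b\to\infty$ and $b-\lfloor b\rfloor\to s$, then*

$$b^{1/4}\gamma(b)\to(2/\pi)^{1/4}\sqrt{c(s)}.$$

*Proof.* The assertion is equivalent to $\gamma(b)\sim\sqrt{2c(s)\phi}$.

We first bound $\gamma(b)$ from above. Fix $\lambda$ with $\Phi(\lambda)<\infty$. Since $\lambda_j\le\lambda_0$ for $j\le0$ and $\sum_{j\ge1}d_j<\infty$, we have

$$\sum_{j\le0}\lambda_j^2<\infty,\qquad\sum_{j\ge1}\Big[(1+\lambda_j)d_j^2+\frac1{1+\lambda_j}\Big]<\infty.\tag{15}$$

Let $\epsilon=\sqrt{2\Phi(\lambda)\phi}$ and take any $\theta_0\ge0$. All estimates below are uniform in $\theta_0$. In the variable $t=1+\theta/b$, let $G$ be the sum of a unit mass at $1$, a mass $\epsilon e^{-\theta_0}$ at $1+\theta_0/b$, and the measure $t^{-m}\lambda(dt)$. Then

$$M_n=1+\epsilon r(n)+\lambda_{n-m},\qquad r(n)=e^{-\theta_0}\Big(1+\frac{\theta_0}b\Big)^n=\frac{f_{b+\theta_0}(n)}{f_b(n)}.$$

We have $M_n\ge M_0\ge1$, and $M_0\to1$ by (15). The left side of (4) is at least $\epsilon\Delta(\tilde p,\theta_0)$.

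For $n=m+j\le m$, we have $d(n)=1$ and $r(n)\le1$. Hence

$$\frac{[M_nd(n)-M_0]^2}{M_n}\le\frac{(\epsilon+\lambda_j)^2}{1+\lambda_j}\le\epsilon^2+2\epsilon\lambda_j+\frac{\lambda_j^2}{1+\lambda_j}.$$

For every fixed $J$, the Cauchy–Schwarz inequality gives

$$\sum_{j=-m}^0f_b(m+j)\lambda_j\le J\phi\lambda_0+\Big(\phi\sum_{j\le-J}\lambda_j^2\Big)^{1/2}.$$

By (15), the left side is therefore $o(\sqrt\phi)$. Since $F_b(m)\to1/2$, the terms $n\le m$ contribute to (4) at most

$$\frac{\epsilon^2}2+\phi\sum_{j\le0}\frac{\lambda_j^2}{1+\lambda_j}+o(\phi).\tag{16}$$

For $n=m+j>m$,

$$\frac{[M_nd(n)-M_0]^2}{M_n}\le\epsilon r(n)d(n)^2+\Big[(1+\lambda_j)d(n)^2-2d(n)+\frac{M_0^2}{1+\lambda_j}\Big].$$

Now $f_b(n)r(n)\le f_n(n)\le(2\pi b)^{-1/2}$, so the first term contributes $O(\epsilon\phi)=o(\phi)$ in all. For the bracket, use $f_b(m+j)\le\phi$, $d(m+j)\le e\,d_j$ and (15). By dominated convergence, its contribution is

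$$\phi\sum_{j\ge1}\frac{[(1+\lambda_j)d_j-1]^2}{1+\lambda_j}+o(\phi).\tag{17}$$

Adding (16) and (17), every improvement satisfies

$$\epsilon\Delta(\tilde p,\theta_0)\le\frac{\epsilon^2}2+\phi\,\Phi(\lambda)+o(\phi)=(1+o(1))\epsilon^2.$$

Taking the infimum over $\lambda$ gives $\limsup\gamma(b)/\sqrt\phi\le\sqrt{2c(s)}$.

For the reverse inequality, let $0<\beta<c(s)$ and take $z,J,K$ from Lemma 4(ii). Put $\alpha=\sqrt{2\beta\phi}$ and

$$\tilde p(n)=\begin{cases}1-\alpha,&\text{if }n<m-J,\\ z_{n-m},&\text{if }m-J\le n\le m+K,\\ d(n),&\text{if }n>m+K.\end{cases}$$

At $\theta=0$ the estimand is $1$. So, for large $b$,

$$\Delta(\tilde p,0)=\phi[\Psi(z)+o(1)]-\alpha^2F_b(m-J-1)=\phi[\Psi(z)-\beta+o(1)]>0.$$

Let

$$q(t)=\sum_{j=-J}^K\frac{f_b(m+j)}\phi\,[d(m+j)^2-z_j^2]\,t^j.$$

Its coefficients converge to those of $q_z$. Hence there are constants $C_1,C_2>0$ such that $q(t)\ge C_1t^K$ and $|tq'(t)|\le C_2t^K$ for all $t\ge1$ and all large $b$. So $t^mq(t)$ is increasing on $[1,\infty)$ once $m>C_2/C_1$. By (3),

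$$e^\theta\Delta(\tilde p,\theta)=\Delta(\tilde p,0)+\phi[t^mq(t)-q(1)]+(2\alpha-\alpha^2)\sum_{n<m-J}f_b(n)(t^n-1).$$

The first term is positive and the other two are nonnegative. Thus $\tilde p$ dominates the MLE, and

$$\Delta(\tilde p,\theta)\ge(2\alpha-\alpha^2)[F_{b+\theta}(m-J-1)-e^{-\theta}].$$

At $\theta=b^{1/4}$, the bracket tends to $1/2$ by the central limit theorem. Hence $\liminf\gamma(b)/\sqrt\phi\ge\sqrt{2\beta}$. Let $\beta\to c(s)$. $\square$

**Corollary 2.** *As $b\to\infty$ through all real values,*

$$0<\liminf b^{1/4}\gamma(b)<\limsup b^{1/4}\gamma(b)<\infty .$$

*Proof.* Every sequence has a subsequence whose fractional parts converge. So the outer inequalities follow from Theorem 3 and Lemma 4. For the middle one, we show that $c(1/2)<c(0)$.

For $s=0$, take $z_0=0.8$, $z_1=0.495$, $z_4=0$, and $z_j=d_j$ otherwise. Then

$$q_z(t)=0.36-(0.495^2-e^{-2})t+e^{-8}t^4.$$

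The minimum of $(0.36+e^{-8}t^4)/t$ over $t>0$ is $0.48\,e^{-2}(0.12)^{-1/4}>0.110$, while $0.495^2-e^{-2}<0.110$. So $q_z>0$, and Lemma 4(i) gives

$$c(0)\ge-0.04+[(1-e^{-1})^2-0.505^2]-[2e^{-4}-e^{-8}]>0.068 .$$

For $s=1/2$, let $\lambda$ be a mass $0.17$ at $t=3.8$. The terms of (13) with $j\le0$ sum to less than $0.027$, and those with $1\le j\le5$ to less than $0.020$. For $j\ge6$, bound the $j$-th term by $(1+\lambda_j)d_j^2-2d_j+1/\lambda_j$. Summing these geometric series gives less than $0.008$. Thus $c(1/2)<0.055$. $\square$

**Corollary 3.** *As $b\to\infty$, every improvement has maximum risk at least $1/2-o(1)$, whereas the minimax risk is at most $1/4$. Hence, for all large $b$, no minimax estimator dominates the MLE.*

*Proof.* We have

$$R(p_{\hat\theta},0)=\sum_{n>m}f_b(n)[1-d(n)]^2=1-F_b(m)-O(\phi)\to\frac12,$$

and $\gamma(b)\to0$. The constant estimator $1/2$ has risk at most $1/4$. $\square$

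## 5. Remarks

Zhang [13] also considers estimating the indicator of the existence of signal events. Since

$$E_\theta[(1-\tilde p)-I_{S>0}]^2=R(\tilde p,\theta)+E_\theta[p(1-p)],$$

risk differences are the same in the two problems. So (1) and (2) also describe the largest possible improvement on $1-p_{\hat\theta}$ as an estimator of $I_{S>0}$.

The relations (1) and (2) are asymptotic. They do not give the value of $\gamma(b)$ at a moderate background, and no closed form for $c(s)$ is obtained. The dominating estimators show that the bounds are sharp, but they are not claimed to be admissible.

Conditioning on $B\le n$ is due to Roe and Woodroofe [8]. Zhang and Woodroofe [14] used it to obtain an admissible minimax estimator of the signal. The link between the admissibility of $p_{\hat\theta}$ and the moment problem for $(b\vee n)^n$ is the idea behind Theorem 1 of [13], and Section 3 measures how nearly that moment problem can be solved. Priors with matching moments are a familiar source of minimax lower bounds [2, 6]. In those arguments two priors are matched with each other, while here one prior is matched with a distribution that extends outside the parameter space.

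Similar questions have been studied for normal models. Rukhin [9] asked how much can be gained over the usual estimator of a normal variance. Shao and Strawderman [10] constructed improvements on the MLE of a positive normal mean.
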